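# The Pareto Frontier of the Survival Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the survival bandit problem, an agent with initial budget $B$ repeatedly pulls one of $K$ unknown arms, and is ruined if the budget runs out. Riou, Honda and Sugiyama showed that dividing the budget among the arms in fixed shares is Pareto-optimal for the probability of ruin. We ask what the rest of the Pareto frontier is, and determine it at the exponential scale. An assignment of ruin exponents to instances is achievable if and only if, under every prior, its average is at most the largest Lundberg exponent of the geometric means of the arms. This holds for every class of instances with finitely many reward values, and for general bounded rewards under a mild regularity condition. On a finite class, one policy, knowing neither the budget nor the horizon, meets the prescribed probabilities up to a polynomial factor in $B$, and such a factor is sometimes necessary. As an application, when no arm has a negative mean and the exponents are small, learning costs a factor of about $2\sqrt K$ in the exponent, whereas fixed shares cost a factor $K$.

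## 1. Introduction

Consider a fund which places each bet according to one of $K$ trading rules, and which closes when its losses reach its capital $B$. The manager does not know the laws of the payoffs, but usually knows something about them. She may know that no rule loses money on average, or that exactly one rule has an edge. She would like to name a tolerable risk of closing for each scenario, and to be told whether some policy meets all of these targets. The same question arises in a clinical trial which is halted once the net harm reaches a preset level.

The model for such situations is the survival bandit problem (S-MAB), proposed by Perotto et al. (2019) and analyzed by Riou et al. (2024). Always pulling an arm of law $F_k$ leads to ruin with probability about $e^{-B\gamma(F_k)}$, where $\gamma$ is the Lundberg exponent. An agent who knows the instance $F=(F_1,\dots,F_K)$ therefore obtains the exponent $\gamma^*(F)=\max_k\gamma(F_k)$. The EXPLOIT policies of Riou et al. allow arm $k$ to lose a fixed share $\alpha_kB$ of the budget, and obtain the exponent $\sum_k\alpha_k\gamma(F_k)$. Their main lower bound shows that, when all instances are possible, this cannot be improved on one instance without a loss on another.

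That result describes a $(K-1)$-dimensional family of points on a frontier which lies in a space of functions. It does not answer the manager's question:

> For which functions $I$ is there a policy whose probability of ruin is at most $e^{-BI(F)+o(B)}$ on every instance $F$ of a given class?

We answer this question with a condition which involves only one pull of each arm. On finite classes, we also replace $o(B)$ by $O(\log B)$, which is the best possible order.

## 2. Review of the Literature

The closest work is Riou et al. (2024). Their change-of-measure lemma (Section 5.3 of the arXiv version) associates with a policy a vector of budget shares $\beta(Q)$ for each tuple $Q$ of losing arms, and bounds the ruin exponent in terms of $\beta$. They match this bound when $\beta$ is constant. We show that it can be matched when $\beta$ varies with $Q$. Our lower bound is a non-asymptotic dual form of their lemma, and the main new content is achievability. Other works on the S-MAB, such as Perotto et al. (2021) and Veroutis and Godin (2024), propose objectives and algorithms without characterizing the exponents.

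An older line of work studies two-armed bandits with a goal. Berry and Fristedt (1980) consider, among other models, two coins whose biases are known but whose labels are not. They find Bayes-optimal strategies in special cases, and show that the myopic rule of Feldman (1962) is not always optimal. Section 8.1 exhibits a phase transition in this model.

A third line concerns fixed-budget best-arm identification. Komiyama et al. (2022) give a bound in which the allocation depends on the final empirical distributions. They leave its achievability open, and obtain the optimal rate from a multi-stage bound. In the S-MAB, the one-stage bound turns out to be exact.

Finally, several of our tools are classical. The mass of a geometric mean is the Hellinger transform, whose use for error exponents goes back to Chernoff (1952). Weighting likelihoods by an exponential of the past cost is standard in risk-sensitive control (James et al., 1994). Satisfying many constraints by satisfying one weighted average at each round is the idea of Blackwell (1956). To reach polynomial precision, we combine this idea with a theorem of Hoffman (1969) on coverings of polytopes. We do not know of an earlier use of this combination.

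## 3. Problem Setup and Definitions

As in Riou et al. (2024), let $\mathcal F$ be the set of distributions on $[-1,1]$ which give positive mass to $[-1,0)$. We equip it with the weak topology. An *instance* is an element of $\mathcal F^K$, and a *class* is a set $\mathcal M\subseteq\mathcal F^K$ known to the agent.

At round $t$, a possibly randomized policy $\pi$ selects an arm $\pi_t\in[K]$ based on the past, and receives $X_t\sim F_{\pi_t}$. Policies are defined for all $t\ge1$, even after ruin. We write
$$S_t=\sum_{s\le t}X_s,\qquad \tau=\inf\{t\ge1:S_t\le-B\},\qquad r_F(B,\pi)=P_F(\tau<\infty).$$
Whenever $S_t$ is below a given level, the conditional probability of ruin is bounded away from zero. By Lévy's zero-one law,
$$S_t\to\infty\quad\text{almost surely on }\{\tau=\infty\}.\tag{1}$$

### 3.1 Definition of the Objective

**Definition 1.** A function $I:\mathcal M\to[0,\infty)$ is *achievable* if there are policies $(\pi^B)_{B>0}$ such that, for all $F\in\mathcal M$,
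$$\liminf_{B\to\infty}-\tfrac1B\log r_F(B,\pi^B)\ge I(F).$$
It is *Pareto-optimal* if it is achievable and no other achievable function is everywhere at least as large.

### 3.2 Definition of the Geometric Means

For a measure $G$ on $[-1,1]$ of mass $|G|\le1$, let
$$M_G(\lambda)=\int e^{-\lambda x}\,dG(x),\qquad \gamma(G)=\sup\{\lambda\ge0:M_G(\lambda)\le1\}\in[0,\infty].$$
By convexity, a number $\lambda\ge0$ satisfies $\lambda\le\gamma(G)$ if and only if $M_G(\lambda)\le1$. On $\mathcal F$, this is the finite exponent used by Riou et al. (see Appendix A).

The *geometric mean* of finitely many finite measures with densities $f_i$, for positive weights $w_i$ summing to one, is the measure with density $\prod_if_i^{w_i}$. It does not depend on the dominating measure, and it is bounded above by the arithmetic mean.

A *prior* is a finitely supported probability $w$ on $\mathcal M$, and $\langle\cdot\rangle_w$ is the average under $w$. Let $G_k^w$ be the geometric mean of the laws $F_k$ with weights $w(F)$, and let
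$$\Gamma(w)=\max_{k\in[K]}\gamma(G_k^w).$$

**Definition 2.** A function $I:\mathcal M\to[0,\infty)$ is *feasible* if $\langle I\rangle_w\le\Gamma(w)$ for every prior $w$.

We denote the probability simplex of $\mathbb R^N$ by $\Delta_N$. For a probability $Q$ and a finite measure $\rho$, let $\mathrm{KL}(Q\|\rho)=\int\log\frac{dQ}{d\rho}\,dQ$ if $Q\ll\rho$, and $+\infty$ otherwise. We use three standard facts.

- **(K1)** $\mathrm{KL}(Q\|\rho)\ge-\log|\rho|$, with equality for $Q=\rho/|\rho|$.
- **(K2)** If $\rho$ is the geometric mean of the $\rho_i$ with weights $w_i$, then $\mathrm{KL}(Q\|\rho)=\sum_iw_i\mathrm{KL}(Q\|\rho_i)$.
- **(K3)** $\mathrm{KL}$ is jointly weakly lower semicontinuous, by the Donsker–Varadhan formula.

## 4. Strategy and Structure of the Paper

This section is informal, and no proof relies on it.

### 4.1 Strategy of the Paper

Let $L_F(t)$ be the likelihood of the history under $F$, and let $z_F(t)=L_F(t)e^{-I(F)S_t}$. To obtain the exponent $I$, we want the integral of each $z_F(t)$ over histories to stay small.

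Feasibility says that, for every prior $w$, some arm does not increase the integral of $\prod_Fz_F^{w(F)}$. The agent should thus choose $w$ according to which $z_F$ are currently large, and pull such an arm. If $w$ varies smoothly, as with exponential weights, every round adds a second-order error, and these errors accumulate to a factor $e^{O(\sqrt B)}$.

We instead use finitely many priors. They are chosen so that, at any time, all the priors which matter accept the same arm. The remaining priors contribute an error of order $t^{-2}$ at round $t$, which is summable.

### 4.2 Structure of the Paper

- Section 5 states the characterization and proves the lower bound.
- Section 6 constructs the policy for finite classes.
- Section 7 extends it to infinite classes.
- Section 8 computes the price of learning in two models, and transfers the results to the cumulative reward.

## 5. Study of the Probability of Ruin

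### 5.1 Main Results

We start with a lower bound which is valid at every budget.

**Theorem 3.** For every policy $\pi$, budget $B>0$ and prior $w$,
$$\prod_F r_F(B,\pi)^{w(F)}\ge e^{-(B+1)\Gamma(w)}.$$
In particular, every achievable function is feasible.

On a finite class, the converse holds up to a polynomial factor.

**Theorem 4.** Let $\mathcal M$ be finite and let $I$ be feasible. There are a deterministic policy $\pi$ and a constant $C$, both depending only on $\mathcal M$ and $I$, such that
$$r_F(B,\pi)\le CB^Ce^{-BI(F)}\qquad\text{for all }F\in\mathcal M\text{ and }B\ge1.$$

For example, taking $I$ constant determines the minimax probability of ruin of any finite class:
$$\inf_\pi\max_{F\in\mathcal M}r_F(B,\pi)=\exp\Big(-B\inf_w\Gamma(w)+O(\log B)\Big).$$

**Theorem 5.** Let $I:\mathcal M\to[0,\infty)$, and assume one of the following:

- **(a)** one finite set supports all the arms of all the instances of $\mathcal M$;
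- **(b)** for every $a>0$, the set $\{F\in\mathcal M:I(F)>a\}$ is a countable union of compact sets.

Then $I$ is achievable if and only if it is feasible. In that case, it is achieved by one policy which does not depend on $B$.

Case (a) requires no regularity of $I$, and contains the main setting of Riou et al., with rewards in $\{-1,0,1\}$. Case (b) covers all countable classes. Since $\mathcal F$ is open in a compact metrizable space, it also covers every upper or lower semicontinuous $I$ on a relatively closed subset of $\mathcal F^K$.

### 5.2 Relation to the EXPLOIT Policies

Let $\mathcal Q$ be the set of $K$-tuples of distributions on $[-1,1]$ with negative means. For any map $\beta:\mathcal Q\to\Delta_K$, define
$$I_\beta(F)=\inf_Q\sum_{k=1}^K\beta_k(Q)\frac{\mathrm{KL}(Q_k\|F_k)}{\mathbb E_{Q_k}[-X]},$$
where $Q$ ranges over the elements of $\mathcal Q$ for which all $K$ divergences are finite. This is the expression in the change-of-measure lemma of Riou et al. The next result is proved in Appendix A.

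**Proposition 6.** A function $I$ is feasible if and only if $I\le I_\beta$ on $\mathcal M$ for some $\beta$.

In case (a), every $I_\beta$ is therefore achievable, however irregular $\beta$ is, and every Pareto-optimal exponent is some $I_\beta$. The EXPLOIT exponents are those with constant $\beta$. Moreover, feasible functions are bounded by $\gamma^*$, and the supremum of a chain of feasible functions is feasible. By Zorn's lemma, every achievable function then lies below a Pareto-optimal one.

### 5.3 Proof of Theorem 3

We may assume that $\Gamma(w)<\infty$. Fix $\lambda>\Gamma(w)$, and let $m_k=M_{G_k^w}(\lambda)>1$. Since $M_{G_k^w}$ is convex and is at most one at zero, its derivative at $\lambda$ is positive. Hence the distribution
$$Q_k(dx)=m_k^{-1}e^{-\lambda x}G_k^w(dx)$$
has a negative mean. Since $S_{t\wedge\tau}>-B-1$, optional stopping gives, for every policy,
$$\mathbb E_Q[\tau]\le\frac{B+1}{\min_k\mathbb E_{Q_k}[-X]}<\infty.\tag{2}$$

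Let $\nu$ be a distribution which dominates all the arms in the support of $w$. Let $L_F(t)$ be the likelihood ratio of $F$ to $(\nu,\dots,\nu)$ after $t$ rounds. For $n\in\mathbb N\cup\{\infty\}$, Hölder's inequality gives
$$\begin{aligned}\prod_FP_F(\tau<n)^{w(F)}&\ge\mathbb E_\nu\Big[\prod_FL_F(\tau)^{w(F)};\ \tau<n\Big]\\&=\mathbb E_Q\Big[e^{\lambda S_\tau}\prod_{t\le\tau}m_{\pi_t};\ \tau<n\Big]\ \ge\ e^{-\lambda(B+1)}P_Q(\tau<n).\end{aligned}\tag{3}$$
Take $n=\infty$ and let $\lambda\downarrow\Gamma(w)$. The last claim of the theorem follows by taking logarithms, dividing by $B$ and letting $B\to\infty$. ∎

## 6. The COVER Framework

### 6.1 Definition of the COVER Framework

It is convenient to work abstractly. Let $h_{i,k}$, for $i\in[N]$ and $k\in[K]$, be nonnegative integrable functions on a finite measure space with measure $\nu$. A *strategy* chooses $k_t$ as a measurable function of $x_1,\dots,x_{t-1}$. We want to control
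$$Z_i(t)=\int\prod_{s\le t}h_{i,k_s}(x_s)\,d\nu^{\otimes t}$$
for all $i$ at once. With the convention $0^0=1$, our assumption is
$$\forall w\in\Delta_N,\ \exists k\in[K]:\qquad\int\prod_ih_{i,k}^{w_i}\,d\nu\le1.\tag{4}$$

Let $A_k=\{x:\min_ih_{i,k}(x)>0\}$, and let $H_k(w)=\int_{A_k}\prod_ih_{i,k}^{w_i}\,d\nu$. On $\Delta_N$, the function $H_k$ is convex, continuous by dominated convergence, and at most $D=\max_{i,k}\int h_{i,k}\,d\nu$. By (4), the closed convex sets $C_k=\{H_k\le1\}$ cover $\Delta_N$. The following lemma, proved in Appendix B, selects our finitely many priors.

**Lemma 7.** Let closed convex sets $C_1,\dots,C_K$ cover $\Delta_N$. There are a finite set $W\subset\Delta_N$, containing the vertices of $\Delta_N$, and a function $R:W\to[0,\infty)$ with the following property. For every $y\in\mathbb R^N$, one of the sets $C_k$ contains every $v\in W$ such that
$$v\cdot y-R(v)\ge\max_{u\in W}\{u\cdot y-R(u)\}-2.$$

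> **Algorithm COVER.** If $N=1$, always choose an arm given by (4). Otherwise, set $y=0\in\mathbb R^N$, and for $t=1,2,\dots$:
> 1. choose the smallest $k_t$ which minimizes $\sum_{v\in W}(t+1)^{-R(v)}e^{v\cdot y}H_k(v)$ over $k$, and observe $x_t$;
> 2. if $x_t\in A_{k_t}$, add $\log h_{i,k_t}(x_t)$ to $y_i$ for every $i$;
> 3. otherwise, delete the smallest index $j$ with $h_{j,k_t}(x_t)=0$, and start COVER afresh on the remaining indices.

**Proposition 8.** Under (4), there is a constant $C$ such that COVER satisfies $Z_i(t)\le C(t+1)^C$ for all $i$ and $t$.

*Proof.* We use induction on $N$, noting that every subfamily inherits (4). The case $N=1$ is clear.

Let $\Omega_t$ be the set of histories of length $t$ with no deletion. Let $y(t)$ be the value of $y$ after round $t$, and let
$$V_t(y)=\sum_{v\in W}(t+1)^{-R(v)}e^{v\cdot y}.$$
The quantity minimized in step 1 is the integral of $V_t(y(t))$ over $x_t\in A_k$, if arm $k$ is chosen.

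Apply Lemma 7 to $y(t-1)/\log(t+1)$. It gives an arm $k$ such that each term of $V_t(y(t-1))$ with $v\notin C_k$ is at most $(t+1)^{-2}$ times the largest term. We have $H_k\le1$ on $C_k$ and $H_k\le D$ elsewhere. Also $V_t\le V_{t-1}$, because $R\ge0$. Therefore
$$\int_{A_{k_t}}V_t(y(t))\,d\nu(x_t)\le\Big(1+\frac{|W|D}{(t+1)^2}\Big)V_{t-1}(y(t-1)).$$
Iterating gives $\int_{\Omega_t}V_t(y(t))\le|W|e^{|W|D}$. Since $W$ contains the vertices of $\Delta_N$, the contribution of $\Omega_t$ to each $Z_i(t)$ is at most $c_1(t+1)^{c_1}$ for some constant $c_1$.

Now consider the histories whose first deletion occurs at round $s\le t$. Those which delete $i$ at that round contribute nothing to $Z_i(t)$. For the others, the rounds after $s$ integrate to at most $c_2(t+1)^{c_2}$ by induction. Round $s$ then contributes a factor of at most $D$, and the earlier rounds at most $c_1(t+1)^{c_1}$. Summing over $s$ completes the proof. ∎

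### 6.2 Proof of Theorem 4

Ruin can occur arbitrarily late, so we also need a bound which decays in $t$. It comes from the next lemma, proved in Appendix C.

**Lemma 9.** Let $w$ be a finitely supported probability on $\mathcal F^K$, such that $\int x^2dF_k\ge\sigma$ for all $k$ and all $F$ in its support. For real numbers $0<\lambda'\le\lambda\le\Gamma(w)$, some arm $k$ satisfies
$$M_{G_k^w}(\lambda')\le1-\tfrac12\sigma e^{-\lambda}\lambda'(\lambda-\lambda').$$

Discard the instances with $I(F)=0$, for which there is nothing to prove. Among the others, let $a=\min I$, $\Lambda=\max I$ and $\sigma=\min_{F,k}\int x^2dF_k>0$, and set $\delta=\sigma e^{-\Lambda}a^2/8$. Let $f_k$ be the density of $F_k$ with respect to a common dominating distribution. We give each instance two indices:
$$h_{(F,1),k}(x)=f_k(x)e^{-I(F)x},\qquad h_{(F,2),k}(x)=e^\delta f_k(x)e^{-I(F)x/2}.$$

To check (4), take weights $u$ on these indices. Let $w$ be their marginal on instances, and let $s=\sum_Fu(F,2)$. The integral in (4) is $e^{\delta s}M_{G_k^w}(\lambda')$, where
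$$\lambda=\langle I\rangle_w\le\Gamma(w),\qquad\lambda'=\lambda-\tfrac12\sum_Fu(F,2)I(F).$$
Here $\lambda'\ge a/2$ and $\lambda-\lambda'\ge sa/2$. By Lemma 9, the integral is at most $e^{\delta s}(1-\delta s)\le1$ for some arm.

Proposition 8 now gives a policy such that, for all $F$ and $t$,
$$\mathbb E_F\big[e^{-I(F)S_t}\big]\le C(t+1)^C,\qquad\mathbb E_F\big[e^{-I(F)S_t/2}\big]\le C(t+1)^Ce^{-\delta t}.$$
By Markov's inequality and a union bound,
$$r_F(B,\pi)\le\sum_{t\ge1}C(t+1)^C\min\{e^{-BI(F)},e^{-\delta t}\}.$$
For $t\le2\Lambda B/\delta$, use the first term of the minimum. For larger $t$, use $e^{-\delta t}\le e^{-BI(F)}e^{-\delta t/2}$. The theorem follows with a larger constant $C$. ∎

## 7. Extension to Infinite Classes

We call a set $\mathcal C\subset\mathcal F^K\times(0,\infty)$ *feasible* if
$$\sum_iu_ia_i\le\Gamma\Big(\sum_iu_i\delta_{F^i}\Big)$$
for every finite family $(F^i,a_i)\in\mathcal C$ and all positive weights $u_i$ summing to one. Appendix D reduces compact feasible sets to Proposition 8 by rounding the rewards, with the following result.

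**Lemma 10.** Let $\mathcal C$ be compact and feasible, and let $\theta\in(0,1)$. There are a policy $\pi$ and a constant $A\ge1$ such that $r_F(B,\pi)\le Ae^{-\theta aB}$ for all $(F,a)\in\mathcal C$ and $B>0$.

*Proof of Theorem 5.* Necessity is Theorem 3. Let $I$ be feasible. For each rational $a>0$, we cover $\{F\in\mathcal M:I(F)>a\}$ by compact sets $\mathcal K_{a,j}\subset\mathcal F^K$, $j\ge1$, such that $\bigcup_{a,j}\mathcal K_{a,j}\times\{a\}$ is feasible.

In case (b), the hypothesis provides these sets. In case (a), let $\mathcal K_{a,j}$ be the closure of the set of $F\in\mathcal M$ with $I(F)>a$ whose nonzero atoms all have mass at least $1/j$. Supports are eventually constant along convergent sequences in this set, so its closure lies in $\mathcal F^K$. Feasibility passes to the closures because, for fixed positive weights and fixed $\lambda$, the quantity $\min_kM_{G_k^w}(\lambda)$ is continuous in the atoms.

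Enumerate the sets $\mathcal K_{a,j}\times\{a\}$. Apply Lemma 10 to the union of the first $m$ of them with $\theta=m/(m+1)$, which gives a policy $\pi^{(m)}$ and a constant $A_m$. Choose $m(n)\to\infty$ so slowly that $\log A_{m(n)}=o(n)$.

Our policy $\pi$ proceeds in stages. Stage $n$ runs $\pi^{(m(n))}$ afresh until the net loss in that stage reaches $n$. This loss is always less than $n+1$. Let $J$ be the largest integer with $\sum_{n\le J}(n+1)\le B$. Ruin requires the first $J$ stages to end. For every rational $0<a<I(F)$, it follows that
$$\log r_F(B,\pi)\le\sum_{n\le J}\log r_F\big(n,\pi^{(m(n))}\big)\le-(a+o(1))\frac{J^2}2=-(a+o(1))B.$$
Letting $a\uparrow I(F)$ concludes the proof. ∎

## 8. The Price of Learning

### 8.1 Two Coins and the Polynomial Factor

Consider two coins with rewards $\pm1$, which win with probabilities $3/5$ and $q\in(0,3/5)$. The class consists of their two orderings. An agent who knows the ordering is ruined with probability $(2/3)^B$ for integer $B$. The next theorem is proved in Appendix E.

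**Theorem 11.** On this class, as the integer $B$ tends to infinity,
$$\frac{\inf_\pi\max_Fr_F(B,\pi)}{(2/3)^B}=\begin{cases}\Theta(1)&\text{if }q<3/245,\\ \Theta(B)&\text{if }q=3/245,\\ e^{\Theta(B)}&\text{if }q>3/245.\end{cases}$$

A sufficiently bad coin is recognized so quickly that learning costs only a constant factor. At the threshold, the exponent $\log(3/2)$ is still achievable, but every policy pays a factor of order $B$. Hence the polynomial factor in Theorem 4 cannot be removed, even for policies which know $B$.

### 8.2 A Square-Root Law

Let $c(\mathcal M)$ be the supremum of the numbers $c$ such that $c\gamma^*$ is achievable on $\mathcal M$. Let $\mathcal M_\eta$ be the class of all instances whose arms have nonnegative means and which satisfy $\gamma^*(F)\le\eta$. The next theorem is proved in Appendix F.

**Theorem 12.** For every $K$ and every $0<\eta<1/4$,
$$(1-4\eta)\,\frac{1+\sqrt K}{2K}\ \le\ c(\mathcal M_\eta)\ \le\ \frac{1+\sqrt K}{2K}.$$
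The same bounds hold for the subclass with rewards in $\{-1,0,1\}$.

Fixed shares guarantee only the fraction $1/K$ on these classes, because the only profitable arm may have the smallest share. For $K\ge2$ and small $\eta$, Section 5.2 extends the exponent of Theorem 12 to the whole multinomial class, and places it below a Pareto-optimal exponent. The frontier of that class therefore contains points which are not EXPLOIT exponents.

### 8.3 The Cumulative Reward

The regret of Riou et al. compares sequences of policies $\pi=(\pi^T)_{T\ge1}$, indexed by the horizon, through their reward per round. Suppose that every instance of $\mathcal M$ has largest mean $\mu^*(F)>0$. The fraction of the reward which is lost is
$$\mathrm{Loss}_F(B,\pi)=\limsup_{T\to\infty}\Big(1-\frac{\mathbb E_F[S_{T\wedge\tau}]}{T\mu^*(F)}\Big),$$
where the expectation is taken under $\pi^T$. The next result is proved in Appendix G.

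**Proposition 13.** Replace $r_F$ by $\mathrm{Loss}_F$ in Definition 1. Under (a) or (b), a function $I$ is still achievable if and only if it is feasible.

## 9. Conclusion

We determined which ruin exponents can be achieved simultaneously in the S-MAB. There are three main conclusions.

- The frontier is described by the Lundberg exponents of geometric means, and the change-of-measure bound of Riou et al. is tight beyond fixed shares.
- On a finite class, every feasible target is met up to a polynomial factor, which is sometimes unavoidable.
- When no arm loses on average and the exponents are small, the price of learning is of order $\sqrt K$ instead of $K$.

Some questions remain open. We do not know the best error term for infinite classes, or the exact frontier at a fixed budget. The set $W$ is obtained by compactness, and we give no bound on its size, on the running time of COVER, or on the constant of Theorem 4.

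## Appendix A. Proof of the Allocation Form (Proposition 6)

We first show that, if $|G|\le1$, then
$$\gamma(G)=\inf_{Q:\ \mathbb E_Q[X]<0}\frac{\mathrm{KL}(Q\|G)}{\mathbb E_Q[-X]}.\tag{5}$$
By (K1), we have $\mathrm{KL}(Q\|G)-\lambda\mathbb E_Q[-X]\ge-\log M_G(\lambda)$, with equality for $Q\propto e^{-\lambda x}G$. If $0\le\lambda\le\gamma(G)$, every ratio in (5) is therefore at least $\lambda$. If $\lambda>\gamma(G)$, this particular $Q$ has a negative mean, as in Section 5.3, and its ratio is less than $\lambda$. This proves (5).

Let $d_k(Q,F)=\mathrm{KL}(Q_k\|F_k)/\mathbb E_{Q_k}[-X]$. The $Q_k$ can be optimized separately, so (5) and (K2) give
$$\Gamma(w)=\inf_{Q\in\mathcal Q}\max_k\langle d_k(Q,\cdot)\rangle_w.$$
Thus $I$ is feasible if and only if, for every $Q$, the convex hull of the finite vectors $(d_k(Q,F)-I(F))_{k\in[K]}$, $F\in\mathcal M$, misses the open negative orthant. By the separation theorem, this holds if and only if some $\beta(Q)\in\Delta_K$ has a nonnegative inner product with all these vectors. This is the statement $I\le I_\beta$. ∎

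## Appendix B. Proof of the Covering Lemma (Lemma 7)

**Step 1: Hoffman's theorem.** *If finitely many closed convex sets $C_k$ cover a polytope $P$, then $P$ is a finite union of polytopes, each contained in some $C_k$.* We include a proof, by induction on the dimension of $P$. Dimension zero is trivial.

For $w\in P$, let $P_w$ be the intersection of $P$ with a closed cube centered at $w$, small enough to meet only those $C_k$ which contain $w$. By induction, each facet of $P_w$ is a finite union of polytopes, each inside such a $C_k$. The convex hull of one of these polytopes with $w$ lies in the same $C_k$, and these hulls cover $P_w$. By compactness, finitely many sets $P_w$ cover $P$.

**Step 2: exact maximizers.** Apply Step 1 to $\Delta_N$. Choose affine functions $\ell_1,\dots,\ell_n$ such that each resulting polytope is cut out of $\Delta_N$ by some of the inequalities $\ell_j\le0$. Define
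$$R_0=\sum_j|\ell_j|,\qquad\phi_y(w)=w\cdot y-R_0(w).$$
Let $W$ be the set of vertices of all the cells $\{w\in\Delta_N:\pm\ell_1(w)\ge0,\dots,\pm\ell_n(w)\ge0\}$. It contains the vertices of $\Delta_N$. Since $\phi_y$ is affine on each cell, its maxima over $W$ and over $\Delta_N$ agree.

Let $U\subseteq W$ be a nonempty set of maximizers of $\phi_y$, with barycenter $\bar u$. By concavity, $\bar u$ is also a maximizer, so $R_0(\bar u)$ equals the average of $R_0$ over $U$. This forces
$$\Big|\sum_{u\in U}\ell_j(u)\Big|=\sum_{u\in U}|\ell_j(u)|\qquad\text{for every }j.$$
Hence $\ell_j(\bar u)\le0$ implies $\ell_j\le0$ on $U$. Any of our polytopes which contains $\bar u$ therefore contains $U$, and so $U$ lies in a single $C_k$.

**Step 3: approximate maximizers.** Let $U\subseteq W$ be a nonempty set which lies in no $C_k$. By Step 2,
$$g_U(y)=\max_{v\in W,\,u\in U}\{\phi_y(v)-\phi_y(u)\}>0\qquad\text{for every }y.$$
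This is a maximum of finitely many affine functions of $y$, and it is bounded below, so it attains its infimum. There are finitely many sets $U$. Hence some $c>0$ satisfies $g_U\ge c$ for all of them.

Set $R=3R_0/c$, so that $v\cdot y-R(v)=(3/c)\,\phi_{cy/3}(v)$. Every such $U$ then contains a point whose value is at least $3$ below the maximum. The set of points within $2$ of the maximum is therefore contained in some $C_k$. ∎

## Appendix C. Proof of Lemma 9

Choose $k$ such that $G=G_k^w$ satisfies $M_G(\lambda)\le1$, and let $m=|G|=M_G(0)$. Since $G\le\langle F_k\rangle_w$ and $x^2\le1$, we have $\int x^2dG\ge\sigma-(1-m)$. With $c=e^{-\lambda}/2$, it follows that $M_G''\ge2c(\sigma-1+m)$ on $[0,\lambda]$. Interpolating between $0$ and $\lambda$ gives
$$\begin{aligned}M_G(\lambda')&\le\Big(1-\frac{\lambda'}\lambda\Big)m+\frac{\lambda'}\lambda-c\lambda'(\lambda-\lambda')(\sigma-1+m)\\&=1-c\sigma\lambda'(\lambda-\lambda')-(1-m)(\lambda-\lambda')\Big(\frac1\lambda-c\lambda'\Big).\end{aligned}$$
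The last factor is positive, because $c\lambda\lambda'\le\lambda^2e^{-\lambda}/2<1$. ∎

## Appendix D. Proof of the Bound for Compact Sets (Lemma 10)

For $z=(F,a)\in\mathcal C$, let $\rho_k^z(dx)=e^{-\theta ax}F_k(dx)$. By compactness, $a$ stays in an interval $[a_0,\Lambda]$ with $a_0>0$, and the second moments of the arms are bounded away from zero. Lemma 9 with $\lambda'=\theta\lambda$ gives $\delta>0$ with the following property:

> (∗) For all finitely supported weights on $\mathcal C$, there is an arm $k$ for which the geometric mean of the $\rho_k^z$ has mass at most $e^{-3\delta}$.

For $n\ge1$, round each reward $x$ to $[x]_n=\lfloor nx\rfloor/n$. For each of the $2n+1$ grid points $\xi$, let $h_k^{z,n}(\xi)$ be the smallest multiple of $n^{-2}$ strictly larger than $\rho_k^z\{x:[x]_n=\xi\}$. For fixed $n$, only finitely many arrays $h^{z,n}$ occur. Viewed as measures, they satisfy $h_k^{z_n,n}\to\rho_k^z$ weakly whenever $z_n\to z$.

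**Claim.** For some $n$ and all finitely supported weights on $\mathcal C$, there is an arm $k$ for which the geometric mean of the $h_k^{z,n}$ has mass at most $e^{-\delta}$.

Given the claim, apply Proposition 8 to the arrays $e^\delta h^{z,n}$ with the counting measure, and feed the rounded rewards to COVER. For $(F,a)\in\mathcal C$,
$$\mathbb E_F\big[e^{-\theta aS_t}\big]\le\sum_{\xi_1,\dots,\xi_t}\prod_{s\le t}h_{k_s}^{z,n}(\xi_s)\le C(t+1)^Ce^{-\delta t}.$$
Markov's inequality and a sum over $t$ prove the lemma.

*Proof of the claim.* Suppose that it fails for every $n$, with weights $u_n$. Let $Q_k^n$ be the corresponding geometric mean for arm $k$, normalized to a probability. By (K1) and (K2),
$$\sum_zu_n(z)\,\mathrm{KL}(Q_k^n\|h_k^{z,n})<\delta\qquad\text{for all }k.$$
Pass to a subsequence along which $Q^n\to Q$, and let $d(z)=(\mathrm{KL}(Q_k\|\rho_k^z))_{k\in[K]}$. Its coordinates are at least $-\Lambda$ by (K1).

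Let $p\in\Delta_K$ have positive coordinates. For each $n$, some $z_n\in\mathcal C$ satisfies $\sum_kp_k\mathrm{KL}(Q_k^n\|h_k^{z_n,n})<\delta$. By compactness and (K3),
$$p\cdot d(z)\le\delta\quad\text{for some }z\in\mathcal C.\tag{6}$$
In particular, this $d(z)$ is finite.

Let $\mathcal D$ be the convex hull of the finite vectors $d(z)$. By (∗), (K1) and (K2), it misses $(-\infty,3\delta)^K$. Separation gives $p^0\in\Delta_K$ with $p^0\cdot d\ge3\delta$ on $\mathcal D$. The coordinates are bounded below on $\mathcal D$. Mixing $p^0$ with a small amount of the uniform vector therefore gives a positive $p$ with $p\cdot d\ge2\delta$ on $\mathcal D$. This contradicts (6). ∎

## Appendix E. Proof of the Phase Transition (Theorem 11)

Let $f$ and $f'$ be the laws of the good and the bad coin, and let $\gamma=\log(3/2)$. Then $M_f(\gamma)=1$ and $\kappa:=M_{f'}(\gamma)-1>0$. Define
$$H=\sum_{x=\pm1}\sqrt{f(x)f'(x)}\,e^{-\gamma x}=\frac23\sqrt{\frac{3q}5}+\frac32\sqrt{\frac{2(1-q)}5}.$$
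This function of $q$ is strictly concave, and it equals one at $q=3/245$ and at $q=3/5$. The three cases of the theorem are thus $H<1$, $H=1$ and $H>1$.

If $H>1$, the uniform prior has $\Gamma(w)<\gamma$. Theorem 3 gives an exponential lower bound on the ratio, and the ratio is at most $(3/2)^B$.

For the other cases, we derive an identity. On either instance and for any policy,
$$\mathbb E_F\big[e^{-\gamma S_{n\wedge\tau}}\big]=1+\kappa\sum_{t=0}^{n-1}\mathbb E_F\big[e^{-\gamma S_t};\ t<\tau,\ \pi_{t+1}\text{ is the bad coin}\big].$$
By (1) and bounded convergence, the left side tends to $e^{\gamma B}r_F(B,\pi)$.

Let $Q$ be the instance in which both arms have law $\sqrt{ff'}\,e^{-\gamma x}/H$. Let $\ell=\frac12\log(f/f')$. Set $\varepsilon_t=1$ if $\pi_t=1$ and $\varepsilon_t=-1$ otherwise, and let $Y_t=\sum_{s\le t}\varepsilon_s\ell(X_s)$. The likelihood ratios of $(f,f')$ and $(f',f)$ to $Q$, multiplied by $e^{-\gamma S_t}$, are $H^te^{Y_t}$ and $H^te^{-Y_t}$. Adding the two instances gives
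$$e^{\gamma B}\sum_Fr_F(B,\pi)=2+\kappa\sum_{t\ge0}H^t\,\mathbb E_Q\big[e^{-\varepsilon_{t+1}Y_t};\ t<\tau\big].\tag{7}$$

The myopic rule chooses its arm so that $\varepsilon_{t+1}Y_t\ge0$. If $H<1$, the series in (7) is then at most $1/(1-H)$. Since (7) is at least $2$ for every policy, this settles the first case.

If $H=1$, the arms of $Q$ win with probability $2/35$. Under the myopic rule, the series is at most $\mathbb E_Q[\tau]=35B/31$. For the lower bound, let
$$d=-\mathbb E_Q[\ell(X)]=\tfrac{33}{35}\log11-\log7>0,\qquad v=\mathbb E_Q[\ell(X)^2].$$
For every policy,
$$0\le\mathbb E_Q[Y_B^2]=Bv-2d\sum_{t=0}^{B-1}\mathbb E_Q[\varepsilon_{t+1}Y_t].$$
Since $\tau\ge B$, Jensen's inequality shows that the first $B$ terms of the series sum to at least $Be^{-v/(2d)}$. ∎

## Appendix F. Proof of the Square-Root Law (Theorem 12)

**Upper bound.** For $0<g\le\eta$, the coin with law $e^{gx/2}/(2\cosh(g/2))$ on $x=\pm1$ has exponent $g$. Place it at a uniformly random position among $K-1$ fair coins. For this prior and every $k$,
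$$M_{G_k^w}(\lambda)=\frac{\cosh(\lambda-g/(2K))}{\cosh(g/2)^{1/K}}.$$
Hence, as $g\to0$,
$$\Gamma(w)=\frac g{2K}+\operatorname{arcosh}\big(\cosh(g/2)^{1/K}\big)=g\,\frac{1+\sqrt K}{2K}+o(g).$$
Theorem 3 gives the upper bound.

**Lower bound.** Let $\theta=1-4\eta$. Fix a prior $w$ and an arm $k$, and regard $g=\gamma(F_k)$ as a random variable under $w$. Let $m_k=\langle g\rangle_w$ and $s_k=\langle g^2\rangle_w^{1/2}$. We first prove that
$$\gamma(G_k^w)\ge\theta(m_k+s_k)/2.\tag{8}$$

Let $a=\theta(g+s_k)/2\le\eta$. Let $\psi(x)=(e^{-gx}-1)/g$, with $\psi(x)=-x$ if $g=0$. Then $\int\psi\,dF_k\le0$. This follows from the definition of $\gamma$ when $g>0$, and from the nonnegative mean when $g=0$. Taylor's formula gives
$$|\psi(x)|\le e^\eta|x|,\qquad\psi(x)\ge-x+\tfrac12e^{-\eta}gx^2.$$
Using $\log(1+y)\ge y-\frac{y^2}{2(1-|y|)}$ for $|y|<1$, we obtain
$$\langle\log(1+a\psi(x))\rangle_w\ge-\langle a\rangle_w\,x+\frac{x^2}2\Big(e^{-\eta}\langle ag\rangle_w-\frac{e^{2\eta}}{1-\eta e^\eta}\langle a^2\rangle_w\Big).$$
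The last bracket is nonnegative, because $\langle a^2\rangle_w=\theta\langle ag\rangle_w$ and $\theta\le e^{-3\eta}(1-\eta e^\eta)$. Hölder's inequality now gives
$$M_{G_k^w}(\langle a\rangle_w)\le\prod_F\Big(\int(1+a\psi)\,dF_k\Big)^{w(F)}\le1,$$
which is (8).

Let $E_k$ be the event that $k$ is the first arm attaining $\gamma^*(F)$. Set $p_k=w(E_k)$ and $b_k=\langle\gamma(F_k)\mathbf 1_{E_k}\rangle_w$. Then $b_k\le m_k$, and $b_k\le\sqrt{p_k}\,s_k$ by the Cauchy–Schwarz inequality. Together these give $(1+\sqrt{p_k})b_k\le\sqrt{p_k}(m_k+s_k)$. By (8) and the concavity of $p\mapsto\sqrt p/(1+\sqrt p)$,
$$\langle\gamma^*\rangle_w=\sum_kb_k\le\frac{2\Gamma(w)}\theta\sum_k\frac{\sqrt{p_k}}{1+\sqrt{p_k}}\le\frac{2K}{\theta(1+\sqrt K)}\,\Gamma(w).$$
So $\theta\frac{1+\sqrt K}{2K}\gamma^*$ is feasible.

It remains to check condition (b). On $\mathcal F$, strict convexity gives $\{\gamma<\lambda\}=\{G:M_G(\lambda)>1\}$ and $\{\gamma>\lambda\}=\{G:M_G(\lambda)<1\}$ for $\lambda>0$. Both sets are open, so $\gamma$ is continuous and $\mathcal M_\eta$ is relatively closed. Theorem 5 applies. ∎

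## Appendix G. Proof of the Result on the Reward (Proposition 13)

**Necessity.** For fixed $n$, optional stopping gives
$$\mathbb E_F[S_{T\wedge\tau}]\le\mu^*\,\mathbb E_F[T\wedge\tau]\le\mu^*\big(n+TP_F(\tau\ge n)\big).$$
Hence $\mathrm{Loss}_F\ge\limsup_TP_F(\tau<n)$, where the probability is taken under $\pi^T$. By (2), $P_Q(\tau<n)\to1$ as $n\to\infty$, uniformly over policies. Inequality (3) therefore proves Theorem 3 with $\mathrm{Loss}_F$ in place of $r_F$.

**Sufficiency.** We use forced exploration, as in Robbins (1952). Let $\pi^\circ$ pull arm $k$ at the rounds $Kj^2+k$, $j\ge0$, and an arm of largest empirical mean at all other rounds.

Fix $F$ and $\epsilon>0$. By Hoeffding's inequality and a union bound over sample sizes, all unforced pulls after round $\epsilon t$ are optimal, except with probability $e^{-\Omega(\sqrt t)}$. On that event, at most $\epsilon t+O(\sqrt t)$ of the first $t$ pulls are suboptimal. Azuma's inequality then gives
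$$P_F(|S_t-\mu^*t|>4\epsilon t)\le e^{-\Omega(\sqrt t)}.$$
It follows that $S_t/t\to\mu^*$ almost surely. Ruin from a budget $b$ takes at least $b$ rounds, so also $r_F(b,\pi^\circ)\le e^{-\Omega(\sqrt b)}$.

Now follow the policy $\pi$ of Theorem 5 until $S_t\ge B^3$, and then start $\pi^\circ$ afresh. By (1), this switch occurs almost surely unless ruin comes first. So $S_{T\wedge\tau}/T\to\mu^*\mathbf 1_{\tau=\infty}$ almost surely. By bounded convergence, the loss of this policy equals its probability of ruin. This is at most $r_F(B,\pi)+e^{-\Omega(B^{3/2})}$, whose exponent is at least $I(F)$. ∎
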